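\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\G}{\mathcal G}
\newcommand{\RS}{\phi_{\rm RS}}
\newcommand{\AT}{y_{\rm AT}}
\newcommand{\Red}{R_{\rm e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{On analyticity with respect to the replica number in spherical spin glasses at zero temperature:\\ complex zeros detect full replica symmetry breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complex zeros of the $n$th moment of the partition function of spherical mixed $p$-spin glasses with a polynomial mixture, in the zero-temperature limit with $y=\beta n$ fixed. For every such model, with or without a Gaussian random field, we prove that the zeros accumulate on the positive real axis if and only if replica symmetry is broken. The largest accumulation point is the explicit value $y_c$ at which the replica symmetric solution fails. If the support of the Parisi measure accumulates at overlap one, which is a case of full replica symmetry breaking, then $y_c$ is the de Almeida--Thouless point. Its distance to the nearest zero is then much larger than $N^{-1/2}$ and at most of order $(\log N/N)^{1/3}$. For nondegenerate one-step models without a field, the zeros meet the axis at the angle $\pi/4$ and converge on the scale $N^{-1/2}$ to the zeros of the Gaussian distribution function. Without a field, and apart from the pure $2$-spin model, the symmetry breaking is of one step exactly when an extensive number of zeros reaches the real axis at only one point. These results answer a question of Ogure and Kabashima: the insensitivity of the zeros to full replica symmetry breaking that was observed on trees is not a general phenomenon.
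\end{abstract}

\section{Introduction}

The replica method computes the growth rate of $\E Z^n$ at positive integers $n$ and continues the result towards $n=0$. For a finite system $\E Z^n$ is an entire function of $n$. As in the theory of Yang and Lee \cite{YL}, its growth rate can lose analyticity only where its complex zeros, the \emph{replica zeros}, approach the real axis. One would like to know whether replica symmetry breaking (RSB) is a phase transition in this sense, and whether the zeros reveal its type.

Ogure and Kabashima \cite{OK} examined this for a discrete random energy model, which has one-step RSB (1RSB). They found that the zeros reach the axis at the RSB point, at distance $O(N^{-1/2})$ and at the incident angle $\pi/4$. For full RSB (FRSB) the evidence pointed the other way. On Cayley trees the zeros approach the axis at points that are unrelated to any known RSB \cite{OKN,OKNO}. The paper \cite{OK} therefore closes by asking whether FRSB can be characterized by the zeros at all, or whether their irrelevance is peculiar to trees.

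Much is now known for real $n$. For Ising spins the growth rate is given by a constrained Parisi formula \cite{Tal,CGKLM}, which has been analyzed in detail for the Sherrington--Kirkpatrick model \cite{AL,Pei}. For spherical models at zero temperature, Lacroix-A-Chez-Toine, Fyodorov and Le Doussal \cite{LFD} obtained the growth rate and its RSB transitions by the replica method. The corresponding large deviation results are proved for the $2$-spin model in a field \cite{DZ} and for 1RSB models without a field \cite{HS}. Such results cannot exclude zeros. When $n$ is not real, $\E Z^n$ can be exponentially smaller than $\E|Z^n|$, so that one needs an approximation with an exponentially small relative error. Zeros in the complex temperature, studied for instance in \cite{OT,Fisher}, concern single samples and are a different object. To our knowledge, replica zeros have not been located rigorously in any $p$-spin model with RSB.

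In this paper we answer the question of \cite{OK} for spherical mixed $p$-spin models with a polynomial mixture. As in \cite{OKN}, we take the limit $\beta\to\infty$ with $y=\beta n$ fixed. Coming from large $y$, a complex neighborhood of the positive axis is free of zeros exactly as long as the replica symmetric (RS) solution is valid. The zeros reach the axis where that solution fails, whatever the type of RSB (Theorem \ref{t:main}). Their distance from this point separates FRSB at overlap one from nondegenerate 1RSB without a field (Theorems \ref{t:frsb} and \ref{t:1rsb}). Without a field, the number of points at which they reach the axis in extensive number separates 1RSB from every higher type (Theorem \ref{t:count}).

We write the moment as a sum over global maxima, and compare it with the signed sum over all critical points, which can be computed exactly. This is a version of the Euler characteristic heuristic, which was justified at high levels in fixed dimension in \cite{TTA}. The mean Euler characteristic of spherical models was computed in \cite{AB}. To bound the error we condition on a critical point and slice the sphere into bands, following Subag \cite{Sub}. Applying a 1RSB bound on each band is an idea of Huang and Sellke \cite{HS}, who used it for 1RSB models without a field. We need it for every mixture, and in the FRSB case also within a window around the transition that shrinks with $N$.

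Section \ref{s:zeros} contains the complex analysis and a solvable example. Section \ref{s:model} defines the model and states the results. Section \ref{s:exact} develops an exact expression of the moment. The theorems are proved in Sections \ref{s:first}--\ref{s:one}, and Section \ref{s:sum} is a summary.

\section{Complex zeros and analyticity}\label{s:zeros}

Throughout, $N$ is large, and $c,C>0$ are constants which may change from line to line. They may depend on the model and on the compact ranges of the parameters. We write $G$ for a standard Gaussian variable, $\Phi$ for its distribution function (an entire function), and $\mathbf G$ for a standard Gaussian vector in $\R^N$.

\subsection{Pinch points}

Let $M_N(y)=\E e^{yX_N}$ for real random variables $X_N$. Assume that $\psi_N=N^{-1}\log|M_N|$ is bounded on compact subsets of $\R$, uniformly in $N$. Let $\mu_N$ be $N^{-1}$ times the counting measure of the zeros of $M_N$. We call $s\in\R$ a \emph{pinch point} if $\limsup_N\mu_N(\mathcal D)>0$ for every disc $\mathcal D$ centered at $s$.

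\begin{lemma}\label{l:sub}
Every subsequence has a further subsequence along which $\psi_N$ converges in $L^1_{\rm loc}(\mathbb C)$ to a subharmonic function $\psi$. Along it, $\mu_N\to\triangle\psi/2\pi$ vaguely and $\psi_N\to\psi$ locally uniformly on $\R$. Moreover $\psi(y)\le\psi(\re y)$.
\end{lemma}

\begin{proof}
We have $\psi_N(y)\le\psi_N(\re y)$. On $\R$ the functions $\psi_N$ are convex, and hence locally equi-Lipschitz. The compactness theorem for subharmonic functions \cite[Theorem 4.1.9]{Hor} gives the limit $\psi$, with $\limsup\psi_N\le\psi$ everywhere. Averaging over the disc of radius $\eps$ about $y$ gives $\psi(y)\le\liminf\psi_N(\re y)+C\eps$. Finally $\mu_N=\triangle\psi_N/2\pi$.
\end{proof}

\subsection{A solvable example}

Given $\xi_0,\xi_1>0$, put $K_N=|S^{N-1}|(N/2\pi\xi_1)^{(N-1)/2}\asymp(e/\xi_1)^{N/2}$ and
\begin{align}
A_N(y)&=K_N\,e^{Ny^2\xi_0/2}\;\E\big(y\xi_1+\sqrt{\xi_1/N}\,G\big)^{N-1}\label{A1}\\
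&=e^{Ny^2(\xi_0-\xi_1)/2}\;\E\Big[e^{y\sqrt{N\xi_1}|\mathbf G|}+(-1)^{N-1}e^{-y\sqrt{N\xi_1}|\mathbf G|}\Big].\label{A2}
\end{align}
The two expressions agree by integration in polar coordinates. For $y\ge0$ let $v=v(y)$ be the positive root of
\begin{equation}\label{v}
\xi_1v(v+y)=1,
\end{equation}
and put
\begin{equation}\label{RS}
\RS(y)=\tfrac12\big[y^2\xi_0+y\xi_1v+\log(1+y/v)\big].
\end{equation}
Equation (\ref{v}) makes (\ref{RS}) stationary in $v$. The function $\RS$ extends holomorphically to $\re y>0$. Laplace's method in (\ref{A2}) gives
\begin{equation}\label{Lap}
A_N(s)=a(s\sqrt{\xi_1})\,e^{N\RS(s)}\,(1+O(1/N)),
\end{equation}
locally uniformly in $s,\xi_1>0$, where $a$ is smooth and positive.

The last factor in (\ref{A1}) is a Hermite polynomial of imaginary argument, so that all zeros of $A_N$ are purely imaginary. Thus $\log A_N$ is holomorphic for $\re y>0$, and $|(\log A_N)''(y)|\le N(\xi_0+(\re y)^{-2})$. By Vitali's theorem, $N^{-1}\log A_N\to\RS$ locally uniformly there. Since $(\log A_N)'$ is real on the positive axis,
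\begin{equation}\label{Alow}
|A_N(s+it)|\ge A_N(s)\,e^{-CNt^2}\qquad(s>0,\ t\in\R).
\end{equation}

\section{Model definition and results}\label{s:model}

\subsection{The model and its Parisi measure}

A \emph{mixture} is a polynomial $\xi(q)=\sum_{p=1}^P\gamma_p^2q^p$ of degree at least two. Let
\[
H(x)=\sqrt N\sum_{p}\gamma_p\sum_{i_1,\dots,i_p=1}^N J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},
\]
with independent standard Gaussian couplings, so that $\E H(x)H(x')=N\xi(x\cdot x')$. The term $p=1$ is a random field. Let $Z=\int e^{\beta H}$, with the uniform probability measure on the unit sphere $S^{N-1}$, and let $X=\max_{S^{N-1}}H$. We study
\[
M_N(y)=\lim_{\beta\to\infty}\E Z^{y/\beta}=\E e^{yX}.
\]
From now on
\[
\xi_0=\xi(1),\qquad\xi_1=\xi'(1),\qquad\xi_2=\xi''(1),\qquad b=\xi_1+\xi_2 .
\]
Put $\kappa=2$ if $\xi$ is even, and $\kappa=1$ otherwise. Almost surely $H$ has exactly $\kappa$ maximizers \cite[Lemma 2.6]{KP}.

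For a continuous, concave and nonincreasing function $\chi:[0,1]\to(0,\infty)$, define
\[
\Q(\chi)=\frac12\Big[\xi'(0)\chi(0)+\int_0^1\Big(\xi''\chi+\frac1\chi\Big)\Big],\qquad
g_\chi(q)=\int_q^1\Big(\xi'(t)-\int_0^t\chi^{-2}\Big)dt .
\]
Note that $g_\chi''=\chi^{-2}-\xi''$. Let $\nu_\chi$ be the measure on $[0,1)$ with $\nu_\chi([0,q])=-\chi'(q+)$. We use the zero-temperature Parisi formula \cite[Theorems 1 and 2]{CS}; see also \cite{JT} and \cite[Section 2]{HS}.
\begin{quote}
\emph{$\E X/N$ converges to $E_*=\min\Q$. The minimizer $\chi_*$ is unique. A function $\chi$ is the minimizer if and only if $g_\chi'(1)=0$, $g_\chi\ge0$, and $g_\chi=0$ on the support of $\nu_\chi$.}
\end{quote}
Write $g_*=g_{\chi_*}$, and call $\nu_*=\nu_{\chi_*}$ the Parisi measure. The model is RS if $\nu_*=0$, 1RSB if $\nu_*$ is a single atom, and FRSB if its support is infinite. It is RS if and only if $\xi_2\le\xi_1$ \cite[Proposition 1]{CS}. By Gaussian concentration, Lemma \ref{l:sub} applies to $M_N$.

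For $y\ge0$ put $\chi_y(q)=v+y(1-q)$ and $g_y=g_{\chi_y}$. Then $\RS(y)=y\Q(\chi_y)$, $g_y'(1)=0$, and
\begin{equation}\label{g}
g_y(q)=\int_q^1\Big[\xi'(t)-\frac{\xi_1t}{1+(y/v)(1-t)}\Big]dt .
\end{equation}
For $q<1$ we have $\partial_yg_y(q)>0$, and $g_y\ge0$ for large $y$. The \emph{RSB point} and the \emph{de Almeida--Thouless (AT) point} are
\[
y_c=\min\{y\ge0:\ g_y\ge0\text{ on }[0,1]\},\qquad
\AT=\frac{\xi_2-\xi_1}{\xi_1\sqrt{\xi_2}} .
\]
Since $g_y''(1)=v^{-2}-\xi_2$ has the sign of $y-\AT$, we have $y_c\ge\AT$. By the criterion above, $y_c=0$ exactly when the model is RS.

\subsection{Results}

\begin{theorem}\label{t:main}
Let $\xi$ be any mixture.
\begin{enumerate}
\item[(i)] For every compact interval $I\subset(y_c,\infty)$ there is $c>0$ such that
\[
\kappa M_N(y)=A_N(y)\,\big(1+O(e^{-cN})\big)
\]
uniformly for $\re y\in I$ and $|\im y|\le c$. For large $N$ this rectangle contains no zero of $M_N$.
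\item[(ii)] If the model is not RS, then $\limsup N^{-1}\log M_N(s)<\RS(s)$ for all $s<y_c$ close enough to $y_c$. Moreover $\liminf\mu_N(\mathcal D)>0$ for every disc $\mathcal D$ centered at $y_c$.
\end{enumerate}
Thus the zeros accumulate at a point of $(0,\infty)$ if and only if replica symmetry is broken, and then $y_c$ is the largest such point.
\end{theorem}

Let $d_N$ be the distance from $y_c$ to the nearest zero, and put $\rho_N=(\log N/N)^{1/3}$.

\begin{theorem}\label{t:frsb}
Suppose that the support of $\nu_*$ accumulates at $1$. Then $y_c=\AT>0$, and
\[
N^{1/2}d_N\to\infty,\qquad d_N=O(\rho_N).
\]
\end{theorem}

By \cite[Proposition 2]{CS}, the hypothesis holds whenever $\xi_2>\xi_1$ and $(\xi'')^{-1/2}$ is concave on $(0,1]$. An example is $\xi(q)=q^2+q^4/20$.

When $\gamma_1=0$ and $\nu_*\ne0$, the support of $\nu_*$ contains $0$. Indeed, suppose that its minimum were $q_0>0$. Then $g_*'(0)=g_*'(q_0)=0$, whereas $g_*''$ decreases strictly on $[0,q_0]$ to a nonnegative value. So without a field 1RSB means $\nu_*=m\delta_0$. The criterion and the monotonicity of $g_y$ in $y$ then give
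\begin{equation}\label{onestep}
m=y_c,\qquad\chi_*=\chi_{y_c},\qquad\RS(y_c)=y_cE_* .
\end{equation}
We call such a model \emph{nondegenerate} if $g_*>0$ on $(0,1)$, $g_*''(0)>0$ and $g_*''(1)>0$.

\begin{theorem}\label{t:1rsb}
Suppose that $\gamma_1=0$ and that the model is nondegenerate 1RSB. Then $\sigma^2=\RS''(y_c)$ is positive, and the following hold.
\begin{enumerate}
\item[(i)] In some disc centered at $y_c$, $\mu_N$ converges vaguely to the measure $(2\pi)^{-1}|\RS'(y)-E_*|\,|dy|$ on
\[
\{\re y\ge y_c,\ \re\RS(y)=E_*\re y\}.
\]
This set consists of two arcs, which leave $y_c$ at the angles $\pm\pi/4$.
\item[(ii)] Locally uniformly in $t\in\mathbb C$,
\[
\frac{\kappa M_N(y_c+t/\sqrt N)}{A_N(y_c+t/\sqrt N)}\longrightarrow\Phi(\sigma t).
\]
Hence the zeros within $O(N^{-1/2})$ of $y_c$ are $y_c+(z_k+o(1))/(\sigma\sqrt N)$, where $z_k$ are the zeros of $\Phi$. In particular $d_N\asymp N^{-1/2}$.
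\end{enumerate}
\end{theorem}

This covers the pure $p$-spin models with $p\ge3$, which are 1RSB by \cite[Proposition 3]{CS}. In these models $g_*''$ has the sign of the strictly convex function $(\xi'')^{-1/2}-\chi_*$. By Rolle's theorem it has two zeros in $(0,1)$. It can have no others, and this gives nondegeneracy.

For large $k$ the zeros of $\Phi$ are approximately \cite[\S7.13]{DLMF}
\[
\sqrt{4\pi k}\,\Big(1-\frac1{16k}\Big)\exp\Big[\pm i\Big(\frac\pi4+\frac{\log(8\pi^2k)}{8\pi k}\Big)\Big].
\]
This is the expression found perturbatively in \cite{OK} for the random energy model.

\begin{theorem}\label{t:count}
Suppose that $\gamma_1=0$ and that $\xi$ is not a multiple of $q^2$. If the model is 1RSB, then $y_c$ is its only pinch point. Otherwise, and in particular if it is FRSB, there is another pinch point in $[0,y_c)$.
\end{theorem}

\section{An exact expression of the moment}\label{s:exact}

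\subsection{Sum over critical points}

Fix $x_0\in S^{N-1}$ and put $R=x_0\cdot\nabla H(x_0)/N$. The spherical Hessian at $x_0$ is $-N(R-W)$, where $W$ is a GOE matrix of size $N-1$ with off-diagonal variance $\xi_2/N$. The spherical gradient has covariance $N\xi_1\mathrm{Id}$. The gradient, $W$ and $(H(x_0),R)$ are independent. Also $\operatorname{Var}R=b/N$, and $\operatorname{Cov}(H(x),R)=r\xi'(r)$ with $r=x\cdot x_0$.

Weighting by $e^{sH(x_0)}$ produces a factor $e^{Ns^2\xi_0/2}$ and adds $Ns\xi(r)$ to the mean of $H$. Let $\PP_{s,R}$ be this shifted law, conditioned on the value of $R$ and on a vanishing spherical gradient at $x_0$. Under $\PP_{s,R}$ the mean of $H(x)$ is $Nh_{s,R}(r)$, where
\begin{equation}\label{h}
h_{s,R}=Rk+s\ell,\qquad k(r)=\frac{r\xi'(r)}b,\qquad \ell=\xi-\xi_1k .
\end{equation}
Note that $k'(1)=1$ and $\ell'(1)=0$. The law of the centered part does not depend on $(s,R)$.

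Let $f=f(H,x)$ be a weight which is invariant under joint rotations of $H$ and $x$. The Kac--Rice formula \cite[Chapter 6]{AW} gives
\begin{equation}\label{KR}
\E\sum_{x\ \rm critical}e^{sH(x)}f=\int p_s(R)\,\E_{s,R}\big[|\det(R-W)|\,f(H,x_0)\big]\,dR,
\end{equation}
where
\[
p_s(R)=K_N\,e^{Ns^2\xi_0/2}\sqrt{N/2\pi b}\;e^{-N(R-s\xi_1)^2/2b}.
\]
Let $\G$ be the event that the critical point is a global maximum. With $f=1_\G$, (\ref{KR}) is an exact expression of $\kappa M_N(s)$. With $f=\operatorname{sign}\det(R-W)$ it equals $A_N(s)$, because
\[
\E\det(R-W)=\E(R+i\sqrt{\xi_2/N}\,G)^{N-1}.
\]
Both sums over critical points have expectations that are entire in $s$, and the sign is $+1$ at a maximum. Therefore
\begin{equation}\label{B}
|\kappa M_N(y)-A_N(y)|\le B_N(\re y),\qquad B_N(s)=\E\sum_{x\ \rm critical}e^{sH(x)}1_{\G^c}.
\end{equation}

\subsection{The determinant}

Put $\Red=2\sqrt{\xi_2}$ and
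\[
\omega(R,\lambda)=-\frac12-\log\lambda+\frac{R^2\lambda^2}{2(1+\xi_2\lambda^2)},\qquad
\Omega(R)=\min_{0<\lambda\le\xi_2^{-1/2}}\omega(R,\lambda).
\]
We have $\lambda\,\partial_\lambda\omega=R^2(\lambda^{-1}+\xi_2\lambda)^{-2}-1$. So the minimizer $\lambda(R)$ equals $\xi_2^{-1/2}$ for $|R|\le\Red$. Otherwise it is the smaller root of $\lambda^{-1}+\xi_2\lambda=|R|$.

\begin{lemma}\label{l:det}
For all real $R$, $\E\det(R-W)^2\le N^Ce^{2N\Omega(R)}$. For bounded $R\ge\Red$, $\E\det(R-W)\ge ce^{N\Omega(R)}$.
\end{lemma}

\begin{proof}
Let $W_j$ be a GOE matrix of size $j$ with off-diagonal variance one. K\"osters \cite{Kos} proved that
\[
\sum_{j\ge0}\E\det(x-W_j)^2\,\frac{z^j}{j!}=\frac{\exp(x^2z/(1+z))}{(1-z)^{5/2}(1+z)^{1/2}}\qquad(0<z<1).
\]
Keep the term $j=N-1$, and take $x=R\sqrt{N/\xi_2}$ and $z=(1-1/N)\xi_2\lambda(R)^2$. This gives the first bound.

Next, $\E\det(R-W)=P_{N-1}$, where $P_0=1$, $P_1=R$ and $P_{j+1}=RP_j-(j\xi_2/N)P_{j-1}$. By induction, $P_{j+1}/P_j\ge\frac12(R+\sqrt{R^2-4\xi_2j/N})$. The integral $\int_0^1\log[\frac12(R+\sqrt{R^2-4\xi_2t})]\,dt$ equals $\Omega(R)$, since both have derivative $\lambda(R)$ and are $\log R+o(1)$ at infinity. This gives the second bound.
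\end{proof}

Let $s$ range over a compact subset of $(0,\infty)$, let $v=v(s)$, and put
\[
R_s=s\xi_1+bv=v^{-1}+\xi_2v,\qquad\Delta_s(R)=\omega(R,v)-\Omega(R).
\]
Completing the square gives
\begin{equation}\label{weight}
p_s(R)\,e^{N\Omega(R)}=N^{O(1)}\exp\Big(N\Big[\RS(s)-\frac{s\xi_1}{2bR_s}(R-R_s)^2-\Delta_s(R)\Big]\Big).
\end{equation}
By (\ref{KR}), Lemma \ref{l:det} and the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\E\sum_{x\ \rm critical}e^{sH(x)}|f|\le N^Ce^{N\RS(s)}\int e^{-cN(R-R_s)^2-N\Delta_s(R)}\,(\E_{s,R}f^2)^{1/2}\,dR .
\end{equation}
If $s\ge\AT$, then $v\le\xi_2^{-1/2}$, so that $\Delta_s\ge0$ and $\Delta_s(R_s)=0$. Also $R_s>\Red$ unless $s=\AT$, in which case $R_s=\Red$.

\begin{lemma}\label{l:Delta}
Suppose that $\AT>0$, and let $w=|s-\AT|$ be small. Then $R_s-\Red\asymp w^2$. For each sufficiently small $\eps>0$ the following hold, with constants independent of $w$.
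\begin{enumerate}
\item[(a)] If $s>\AT$, then $\Delta_s(R)\ge cw^3$ for $R\ge0$ with $|R-R_s|\ge\eps w^2$.
\item[(b)] If $s<\AT$, then $\Delta_s(R)\ge cw^3$ for $R\ge R_s-\eps w^2$.
\item[(c)] If $s=\AT$, then $\Delta_s$ increases on $[\Red,\infty)$, and $\Delta_s(R)\asymp(R-\Red)^{3/2}$ as $R\downarrow\Red$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|v-\xi_2^{-1/2}|\asymp w$, and $\xi_2^{-1/2}-\lambda(R)\asymp(R-\Red)_+^{1/2}$ near $\Red$. For $R>0$,
\[
\Delta_s'(R)=R\Big[\frac{v^2}{1+\xi_2v^2}-\frac{\lambda(R)^2}{1+\xi_2\lambda(R)^2}\Big].
\]
This has the sign of $v-\lambda(R)$, and near $\Red$ it has the same order of magnitude. This proves (c). It also proves (a), since in that case $\lambda(R_s)=v$, and $-\lambda'\asymp1/w$ within $\eps w^2$ of $R_s$.

In case (b), $\partial_\lambda\omega(R_s,\lambda)$ is nonnegative on $[\xi_2^{-1/2},v]$ and is at least $cw^2$ on the first half of this interval. Hence $\Delta_s(R_s)\ge cw^3$. Furthermore $\Delta_s$ increases for $R>0$, with slope $O(w)$ on $[\Red,R_s]$.
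\end{proof}

\subsection{Ground states on bands}

The next lemma contains zero-temperature forms of the bounds of Guerra \cite{Gue} and of Guerra and Toninelli \cite{GT}. They hold for every $N$, without an error term.

\begin{lemma}\label{l:slep}
(a) Let $s>0$, and let $\chi>0$ be any affine function with slope $-s$. Then
\[
M_N(s)\le e^{Ns^2(\xi_0-\xi_1)/2}\,\E e^{s\sqrt{N\xi_1}|\mathbf G|}\le e^{Ns\Q(\chi)}.
\]
(b) If $\xi$ is convex on $[-1,1]$, then $\E X\le NE_*$.
\end{lemma}

\begin{proof}
(a) We have $\xi(q)+\xi_1-\xi_0\ge\xi_1q$ on $[-1,1]$, with equality at $q=1$. By Slepian's inequality, $X+\sqrt{N(\xi_1-\xi_0)}\,G$ is stochastically dominated by $\sqrt{N\xi_1}|\mathbf G|$. For the second inequality use
\[
2\sqrt{N\xi_1}|\mathbf G|\le|\mathbf G|^2/\chi(0)+N\xi_1\chi(0).
\]

(b) Restrict the model of dimension $jN$ to a product of $j$ spheres of radius $j^{-1/2}$. Its covariance there is $jN\xi(j^{-1}\sum_iq_i)\le N\sum_i\xi(q_i)$, with equality on the diagonal. By Slepian's inequality its expected maximum is at least $j\,\E X$. Let $j\to\infty$.
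\end{proof}

Write $x=rx_0+\sqrt{1-r^2}\,u$ with a unit vector $u\perp x_0$. Under $\PP_{s,R}$, the field $H(x)-H(rx_0)$ is centered and independent of the radial process $r\mapsto H(rx_0)$. For fixed $|r|<1$ it has covariance $N\eta_r(u\cdot u')$, where
\[
\eta_r(t)=\xi\big(r^2+(1-r^2)t\big)-\xi(r^2)-(1-r^2)\,t\,\xi'(r)^2/\xi_1 .
\]
This is a mixture, because $a_r=\xi'(r^2)-\xi'(r)^2/\xi_1$ is nonnegative by the Cauchy--Schwarz inequality. Let $Y_r$ be the maximum of this field. The maximum of $H$ on the band $\{x\cdot x_0=r\}$ is then
\[
T(r)=Nh_{s,R}(r)+\zeta(r)+Y_r ,
\]
with $Y_{\pm1}=0$. Here $\zeta$ is a centered Gaussian polynomial whose coefficients have variance $O(N)$. It contains only the powers present in $\xi$, and $\zeta'(1)=0$.

Apply the Parisi formula to $\eta_r$. Use $r^2+(1-r^2)t$ as the variable and multiply $\chi$ by $1-r^2$, which preserves slopes. We obtain
\[
\frac{\E Y_r}N\to E(r)=\min_\chi\Q_r(\chi),\qquad
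\Q_r(\chi)=\frac12\Big[a_r\chi(r^2)+\int_{r^2}^1\Big(\xi''\chi+\frac1\chi\Big)\Big],
\]
where $\chi$ is now defined on $[r^2,1]$. We set $E(-1)=0$. Embedding $S^{N-2}$ in $S^{N-1}$, we get from Lemma \ref{l:slep}
\begin{equation}\label{finite}
\E e^{\mu Y_r}\le e^{N\mu\Q_r(\chi)}\quad(\chi'\equiv-\mu<0),\qquad\quad \E Y_r\le NE(r)\quad(r^2\ge\tfrac12).
\end{equation}
For the second bound note that $\eta_r$ is convex on $[-1,1]$ when $r^2\ge1/2$.

We write $\delta=1-r$ throughout, and note that $a_r=O(\delta^2)$. Define
\[
U(r)=\frac{T(r)-T(1)}{N\delta},\qquad
\Gamma_{s,R}(r)=h_{s,R}(1)-h_{s,R}(r)-E(r),\qquad\Gamma_s=\Gamma_{s,R_s}.
\]
Thus $\Gamma_{s,R}(r)$ is the energy gap per spin between $x_0$ and the best point of the band. By (\ref{h}),
\begin{equation}\label{Rdep}
|\Gamma_{s,R}(r)-\Gamma_s(r)|\le C|R-R_s|\,\delta .
\end{equation}
Let $\mathcal J=[0,1)$ if $\xi$ is even, and $\mathcal J=[-1,1)$ otherwise. Then $\G=\{U\le0\text{ on }\mathcal J\}$.

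\begin{lemma}\label{l:net}
Let $(s,R)$ range over a bounded set. Each of the following holds outside an event of $\PP_{s,R}$-probability $e^{-cN}$.
\begin{enumerate}
\item[(a)] $\max|H|\le CN$, and $\theta\mapsto U(\cos\theta)$ is $C$-Lipschitz on $(0,\pi]$.
\item[(b)] $|U(r)+\Gamma_{s,R}(r)/\delta|\le\eps$, for fixed $r<1$ and $\eps>0$.
\item[(c)] $U<0$ on a fixed set $S\subset[-1,1)$, provided that $\Gamma_{s,R}(r)\ge c_0\delta$ on $S$ for a fixed $c_0>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning does not increase the expected supremum norm of a centered Gaussian field. So the bound on $\max|H|$ follows from Gaussian concentration, as does (b). Along a great circle through $x_0$, $H-H(x_0)$ is a trigonometric polynomial of degree at most $P$ with a double zero at $\theta=0$. Its quotient by $1-\cos\theta$ is again a trigonometric polynomial. By the equivalence of norms in finite dimension, the derivative of the quotient is at most $C\max|H|$. This proves (a). Part (c) follows from (a) and from (b) applied on a finite net of $S$.
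\end{proof}

The following lemma links the gap to the definition of $y_c$.

\begin{lemma}\label{l:gap}
Let $s>0$, $-1\le r<1$ and $q=|r|$. Then
\begin{align}
\Gamma_s(r)&\ge\tfrac s2\,g_s(q)+s\big(\xi(q)-\xi(r)\big),\label{gap1}\\
\Gamma_s(r)&\ge(R_s-\Red)\,\delta-C\delta^2.\label{gap2}
\end{align}
If $g_s\ge0$ on $[0,1]$ and $g_s(q)=0$ for some $q\in[0,1)$, then $\Gamma_s(q)=0$.
\end{lemma}

\begin{proof}
The constant $\chi=\xi_2^{-1/2}$ gives $E(r)\le\Red\delta+C\delta^2$, which proves (\ref{gap2}).

For (\ref{gap1}) take $\chi(t)=\chi_s(\max(t,q))$. Put $L=v+s$ and $L_q=\chi_s(q)$, and recall that $\xi_1v=1/L$. Integration by parts gives
\[
2\Q_r(\chi)=\frac1L+s(\xi_0-\xi(q))-\frac{\xi'(r)^2}{\xi_1}L_q+\frac{q(1-q)}{L_q}+\int_q^1\frac1{\chi_s}.
\]
By (\ref{g}), the last integral is $s(\xi_0-\xi(q))-sg_s(q)+(1-q)/L$. We also have $h_{s,R_s}(r)=s\xi(r)+vr\xi'(r)$ and
\begin{equation}\label{id}
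\frac qL-\frac{q(1-q)}{L_q}=\frac{\xi_1v^2q^2}{L_q}.
\end{equation}
Together these give the identity
\[
h_{s,R_s}(1)-h_{s,R_s}(r)-\Q_r(\chi)=\frac s2g_s(q)+s\big(\xi(q)-\xi(r)\big)+\frac{L_q}{2\xi_1}\Big(\xi'(r)-\frac{\xi_1vr}{L_q}\Big)^2 .
\]
This proves (\ref{gap1}).

Suppose now that $g_s\ge0$, $g_s(q)=0$ and $r=q$. Then $g_s'(q)=0$ and $g_s''(q)\ge0$. This holds also for $q=0$, because $g_s'(0)=-\xi'(0)\le0$. The square in the identity is $g_s'(q)^2$, so the right side vanishes. It remains to show that $\chi$ minimizes $\Q_q$. The function in the criterion for $\eta_q$ is
\[
\tilde g(t)=\int_t^1\Big(\xi'(t')-\frac{\xi'(q)^2}{\xi_1}-\int_{q^2}^{t'}\chi^{-2}\Big)dt' .
\]
Since $\xi'(q)=\xi_1vq/L_q$ and $\int_0^q\chi_s^{-2}=q/(LL_q)$, (\ref{id}) shows that $\tilde g=g_s$ on $[q,1]$. On $[q^2,q]$ we have $\tilde g''=L_q^{-2}-\xi''\ge g_s''(q)\ge0$, and so $\tilde g\ge0$ there too. Finally, $\nu_\chi$ is an atom at $q$, where $\tilde g$ vanishes.
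\end{proof}

\section{Location of the largest pinch point}\label{s:first}

\subsection{The zero-free region}

\begin{proof}[Proof of Theorem \ref{t:main}(i)]
Let $s\in I$. Then $g_s>0$ on $[0,1)$ and $R_s>\Red$. If $\xi$ is not even, then also $\xi(1)>\xi(-1)$. By Lemma \ref{l:gap}, $\Gamma_s(r)\ge c\delta$ on $\mathcal J$. By (\ref{Rdep}), the same holds for $\Gamma_{s,R}$ when $|R-R_s|\le\eps$ and $\eps$ is small. For these $R$, Lemma \ref{l:net}(c) gives $\PP_{s,R}(\G^c)\le e^{-cN}$. Hence (\ref{CS}) and (\ref{Lap}) yield $B_N(s)\le A_N(s)e^{-cN}$. The claim follows from (\ref{B}) and (\ref{Alow}).
\end{proof}

\subsection{Failure of the replica symmetric solution}

We first prove a quantitative form of the AT instability. Below $\AT$, the RS value could be attained only if the radial derivative at the maximizer were close to $R_s$. The Kac--Rice weight of that value is too small.

\begin{lemma}\label{l:AT}
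Suppose that $\AT>0$. There are $c,C,w_0>0$ such that, for $s=\AT-w$ and $C\rho_N\le w\le w_0$,
\[
\kappa M_N(s)\le A_N(s)\,e^{-cNw^4}.
\]
\end{lemma}

\begin{proof}
We claim that for every mixture
\begin{equation}\label{sharp}
\kappa M_N(s)\le A_N(s)\,(1+O(e^{-cN})),
\end{equation}
uniformly when $s\sqrt{\xi_1}$ lies in a compact subset of $(0,\infty)$. For $\kappa=1$ this follows from Lemma \ref{l:slep}(a) and (\ref{A2}). For even $\xi$ we have $\xi(q)+\xi_1/2-\xi_0\ge\xi_1q^2/2$, with equality at $q=1$. Slepian's inequality then reduces (\ref{sharp}) to the mixture $\xi_1q^2/2$. That model has $y_c=0$, so Theorem \ref{t:main}(i) applies to it, uniformly in $\xi_1$ by scaling.

Let $\hat R$ be the value of $x\cdot\nabla H/N$ at a maximizer. For small $\tau>0$ the field $H-\tau\,x\cdot\nabla H$ has the mixture $\sum_p\gamma_p^2(1-\tau p)^2q^p$, and its maximum is at least $X-\tau N\hat R$. At $\tau=0$ the derivatives of its parameters $\xi_0$ and $\xi_1$ are $-2\xi_1$ and $-2b$. Its RS function is therefore $\RS(s)-\tau sR_s+O(\tau^2)$. Apply (\ref{sharp}) and (\ref{Lap}) to this field. With $\eps$ as in Lemma \ref{l:Delta}, we get
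\[
\kappa\,\E\big[e^{sX};\hat R\le R_s-\eps w^2\big]\le A_N(s)\exp\big(-Ns\tau\eps w^2+CN\tau^2+C\tau+C/N\big).
\]
Take $\tau$ to be a small multiple of $w^2$. Since $Nw^2\to\infty$, the bound becomes $A_N(s)e^{-2c_1Nw^4}$ with $c_1>0$. On the other hand, (\ref{CS}) and Lemma \ref{l:Delta}(b) give
\[
\kappa\,\E\big[e^{sX};\hat R>R_s-\eps w^2\big]\le A_N(s)\,N^Ce^{-cNw^3}.
\]
For a suitable range of $w$ as in the statement,
\[
N^Ce^{-cNw^3}\le N^{-1}e^{-c_1Nw^4}\le e^{-c_1Nw^4}-e^{-2c_1Nw^4}.
\]
Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(ii)]
Here $y_c\ge\AT>0$. If $y_c=\AT$, the strict inequality follows from Lemma \ref{l:AT}.

Suppose that $y_c>\AT$. Then $g_{y_c}''(1)>0$. By the minimality of $y_c$, we have $g_{y_c}(q)=0$ for some $q\in[0,1)$. Lemma \ref{l:gap} gives $\Gamma_s(q)\ge sg_s(q)/2$, with equality at $s=y_c$. Both sides are smooth in $s$, so $\partial_s\Gamma_s(q)>0$ at $y_c$. Fix $s<y_c$ close to $y_c$, with $s>\AT$. Then $\Gamma_s(q)<0$. By (\ref{Rdep}) and Lemma \ref{l:net}(b), $\PP_{s,R}(\G)\le e^{-cN}$ for $R$ near $R_s$. Now (\ref{CS}) gives $M_N(s)\le e^{N\RS(s)-cN}$.

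Finally, suppose that $\mu_N(\mathcal D)\to0$ along a subsequence, for some small disc $\mathcal D$ centered at $y_c$. A limit $\psi$ from Lemma \ref{l:sub} is then harmonic in $\mathcal D$, and hence real analytic on $\mathcal D\cap\R$. By part (i) it equals $\RS$ to the right of $y_c$. It therefore equals $\RS$ to the left as well. This contradicts the strict inequality.
\end{proof}

\section{Zeros near a transition to full RSB}\label{s:full}

In this section we prove Theorem \ref{t:frsb}. Constants do not depend on the small parameter $w$.

\subsection{The transition point}

The model is not RS, so $\AT>0$. The zeros of $g_*$ accumulate at $1$. Hence $g_*''(1)=0$, that is, $\chi_*(1)=\xi_2^{-1/2}$. Put $\chi=\chi_{\AT}$. Then $\chi(1)=\chi_*(1)$ and $\int_0^1\chi^{-2}=\int_0^1\chi_*^{-2}=\xi_1$.

The concave function $\chi_*-\chi$ vanishes at $1$ and is not identically zero. By the equality of the integrals it takes both signs. So it is negative on some interval $[0,q_1)$, positive on $(q_1,1)$, and at least $c(1-q)$ near $1$. The same is true of $(g_\chi-g_*)''=\chi^{-2}-\chi_*^{-2}$. Since $(g_\chi-g_*)'$ vanishes at $0$ and at $1$, it is negative in between. It follows that
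\[
g_{\AT}(q)\ge g_\chi(q)-g_*(q)\ge c(1-q)^3 .
\]
Hence $y_c=\AT$. By (\ref{gap1}) and the monotonicity of $g_s$ in $s$,
\begin{equation}\label{cubic}
\Gamma_s(r)\ge c\delta^3\qquad(r\in\mathcal J,\ s\ge y_c).
\end{equation}

\subsection{The critical window}

\begin{lemma}\label{l:window}
There are $\eps,w_0>0$ such that, for $\rho_N\le w\le w_0$,
\[
\PP_{s,R}(\G^c)\le N^Ce^{-cNw^3}
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $s=y_c+w$ and $|R-R_s|\le\eps w^2$;
\item[(b)] $|s-y_c|\le\eps w$ and $w^2\le R-\Red\le2w^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Lambda=w+\delta$. We first show that in both cases
\begin{equation}\label{gapw}
\Gamma_{s,R}(r)\ge c_0\,\delta\Lambda^2\qquad(r\in\mathcal J).
\end{equation}
By (\ref{h}) and (\ref{cubic}) at $s=y_c$,
\[
\Gamma_{s,R}(r)\ge c\delta^3+(R-\Red)\delta-C\big(|s-y_c|+|R-\Red|\big)\delta^2 .
\]
This settles case (b) when $\eps$ and $w_0$ are small. In case (a) it gives $\Gamma_s(r)\ge cw^2\delta$ when $\delta$ is less than a small multiple of $w$. For larger $\delta$ we use (\ref{cubic}). Then (\ref{Rdep}) gives (\ref{gapw}).

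Fix a small $\delta_0>0$. Lemma \ref{l:net}(c) disposes of the bands with $\delta\ge\delta_0$. For the others we use a net of mesh $1/N$ in $\theta$, where $r=\cos\theta$. By Lemma \ref{l:net}(a), (\ref{gapw}) and $Nw^2\to\infty$, it suffices to show that for each such $r$
\[
\PP\big(\zeta(r)-\zeta(1)+Y_r-NE(r)>\tfrac12c_0N\delta\Lambda^2\big)\le2e^{-cN\Lambda^3}.
\]
Since $\zeta'(1)=0$, the variable $\zeta(r)-\zeta(1)$ has variance $O(N\delta^4)$. It exceeds $\frac14c_0N\delta\Lambda^2$ with probability at most $e^{-cN\Lambda^2}$.

For $Y_r$, Gaussian concentration gives only the exponent $N\Lambda^4$, so we argue differently. Put $V(t)=\xi''(t)+a_r/(1-r^2)$, which is $\xi_2+O(\delta)$ on $[r^2,1]$. If $\bar\chi$ denotes the average of $\chi$ on this interval, then
\[
\Q_r(\chi)=\int_{r^2}^1\sqrt V+\frac{a_r}2\big(\chi(r^2)-\bar\chi\big)+\int_{r^2}^1\frac{(\sqrt V\chi-1)^2}{2\chi}.
\]
The last two terms are nonnegative, so $E(r)\ge\int\sqrt V$. For $\chi(t)=\xi_2^{-1/2}+(\Lambda/\delta)(1-t)$ they are $O(\delta\Lambda^2)$. The first bound in (\ref{finite}), with $\mu=\Lambda/\delta$, now gives
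\[
\PP\big(Y_r>NE(r)+CN\delta\Lambda^2\big)\le e^{-N\Lambda^3}.
\]
It remains to replace $C$ by $c_0/4$. The variable $Y_r$ is a convex function of a Gaussian vector. By Ehrhard's inequality \cite{Ehr}, $t\mapsto\Phi^{-1}(\PP(Y_r\le t))$ is concave. So $Y_r$ has the law of $\Upsilon(G)$ for a convex nondecreasing function $\Upsilon$. By Jensen's inequality and (\ref{finite}), $\Upsilon(0)\le NE(r)$. Since $N\Lambda^3\to\infty$, the last display gives $\Upsilon(\sqrt{N\Lambda^3})\le NE(r)+CN\delta\Lambda^2$. By convexity,
\[
\Upsilon\big(c\sqrt{N\Lambda^3}\big)\le NE(r)+\tfrac14c_0N\delta\Lambda^2
\]
for small $c$. This is the required tail bound.
\end{proof}

\subsection{Upper bound on the distance}

By (\ref{B}), (\ref{CS}), Lemma \ref{l:Delta}(a) and Lemma \ref{l:window}(a),
\begin{equation}\label{right}
\Big|\frac{\kappa M_N(y_c+w)}{A_N(y_c+w)}-1\Big|\le N^Ce^{-cNw^3}\qquad(\rho_N\le w\le w_0).
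\end{equation}
Let $\rho=K\rho_N$, where $K$ is a large constant, and suppose that $d_N\ge\rho$. Then $F=\log(\kappa M_N/A_N)$ has a holomorphic branch in $|y-y_c|<\rho$ which is real on the real axis. We have $\re F\le CN$ and $|F(y_c)|\le CN$. By the Borel--Carath\'eodory inequality, $|F|\le CN$ for $|y-y_c|\le3\rho/4$. By (\ref{right}), $|F|\le N^{C-cK^3}$ on the segment $y_c+[\rho/4,\rho/2]$.

Apply the two-constants theorem in the smaller disc, slit along this segment. The harmonic measure $\vartheta$ of the slit, seen from $y_c-\rho/2$, is an absolute constant. Therefore, if $K$ is large,
\[
|F(y_c-\rho/2)|\le(CN)^{1-\vartheta}N^{\vartheta(C-cK^3)}\le N^{-1}.
\]
But Lemma \ref{l:AT} gives $|F(y_c-\rho/2)|\ge cN\rho^4\ge N^{-1/3}$. This contradiction shows that $d_N<K\rho_N$ for large $N$.

\subsection{Lower bound on the distance}

We show that $X$ is asymptotically Gaussian under the tilted law $\tilde\PP=e^{y_cX}\PP/M_N(y_c)$. Recall that $\hat R$ is the value of $x\cdot\nabla H/N$ at a maximizer.

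First consider $\hat R$. A maximum requires $\lambda_{\max}(W)\le R$. By \cite{LR},
\[
\PP\big(\lambda_{\max}(W)\le\Red-N^{-3/5}\big)\le Ce^{-cN^{1/5}}.
\]
For $R\ge\Red+N^{-3/5}$, Lemma \ref{l:Delta}(c) gives $N\Delta_{y_c}(R)\ge cN^{1/10}$. Using the Gaussian factor in (\ref{CS}), we obtain for every fixed $t$
\begin{equation}\label{Rhat}
\tilde\E\,e^{t\sqrt N|\hat R-\Red|}\to1 .
\end{equation}

Next consider $X'=X-Nk(1)\hat R$. Put
\[
D(s,R)=\E_{s,R}\big[\det(R-W)1_\G\big],\qquad\Psi(s)=\int p_{y_c}(R)\,D(s,R)\,dR .
\]
Formula (\ref{KR}) with $f=1_\G\,e^{-(s-y_c)Nk(1)R}$ gives
\begin{equation}\label{mgf}
\tilde\E\,e^{(s-y_c)X'}=e^{N\ell(1)(s^2-y_c^2)/2}\,\Psi(s)/\Psi(y_c).
\end{equation}
In the linear space of Hamiltonians with a critical point at $x_0$, the set $\G$ is a convex cone. On this cone the matrix $R-W$ is positive semidefinite and depends linearly on $H$. Thus $\det(R-W)1_\G$ is log-concave in $H$. The mean (\ref{h}) is linear in $(s,R)$. By Pr\'ekopa's theorem \cite{Pre}, $\Psi$ is log-concave.

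By Lemma \ref{l:det} and (\ref{weight}), $\Psi(s)\le N^Ce^{N\RS(y_c)}$. For a lower bound take $w=K\rho_N$ with $K$ large, and let $(s,R)$ be as in Lemma \ref{l:window}(b). Then
\[
D(s,R)\ge\E\det(R-W)-\big(\E\det(R-W)^2\;\PP_{s,R}(\G^c)\big)^{1/2}\ge ce^{N\Omega(R)}.
\]
For these $R$, Lemma \ref{l:Delta}(c) gives $N\Delta_{y_c}(R)=O(\log N)$. Hence $\Psi(s)\ge N^{-C}e^{N\RS(y_c)}$ for $|s-y_c|\le\eps w$.

So the concave function $\log\Psi$ varies by $O(\log N)$ on this interval. On the middle half its slope is $O(\log N/\rho_N)=o(\sqrt N)$. By (\ref{mgf}), the moment generating function of $(X'-N\ell(1)y_c)/\sqrt N$ converges to $e^{\ell(1)t^2/2}$ for all real $t$. By (\ref{Rhat}), the same is true of $X/\sqrt N$ after a suitable centering. By Vitali's theorem the convergence is locally uniform in $t\in\mathbb C$. The limit has no zeros, so $N^{1/2}d_N\to\infty$. This completes the proof of Theorem \ref{t:frsb}. \qed

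\section{Models without a field}\label{s:one}

\subsection{Locus of zeros at a one-step transition}

Assume the hypotheses of Theorem \ref{t:1rsb}, and put $s=y_c$. Since $g_*''(1)>0$, we have $s>\AT$. Lemma \ref{l:gap} gives $\Gamma_s(0)=0$, and $E(0)=E_*$. Hence
\[
\RS'(s)=s\xi_0+v\xi_1=h_{s,R_s}(1)=E_*,\qquad
\sigma^2=\xi_0-\frac{\xi_1v}{2v+s}>\xi_0-\frac{\xi_1^2}b\ge0 .
\]

\begin{lemma}\label{l:frozen}
There is $\tau_0>0$ such that $B_N(s+\tau)\le N^Ce^{N(s+\tau)E_*}$ for $0\le\tau\le\tau_0$.
\end{lemma}

\begin{proof}
Put $L=v+s$ and $\alpha=L^2\xi''(0)$. Then $\alpha<1$, because $g_*''(0)>0$. Expansion at $r=0$ gives
\begin{align*}
2\Q_r(\chi_s)&=2E_*-\frac{\xi'(r)^2}{\xi_1}\chi_s(r^2)-s\xi(r^2)-\int_0^{r^2}\frac1{\chi_s}
=2E_*-\frac{v\alpha^2+L}{L^2}\,r^2+O(|r|^3),\\
2h_{s,R_s}(r)&=\frac{(L+v)\alpha}{L^2}\,r^2+O(|r|^3).
\end{align*}
In the sum, the coefficient of $r^2$ is $-(1-\alpha)(L-v\alpha)/L^2<0$. Also $k(r)=O(r^2)$ and $\operatorname{Var}\zeta(r)=O(Nr^4)$. By (\ref{finite}) there are $r_0,\eps>0$ such that
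\begin{equation}\label{equator}
\E_{s,R}\,e^{s(T(r)-NE_*)}\le1\qquad(|r|\le r_0,\ |R-R_s|\le\eps).
\end{equation}
By Lemma \ref{l:gap} and nondegeneracy, $\Gamma_s(r)\ge c\delta$ for $r\in\mathcal J$ with $|r|\ge r_0$. Decrease $\eps$ so that the same holds for $\Gamma_{s,R}$. By Lemma \ref{l:net}, outside an event $\mathcal E$ of probability $e^{-cN}$, we have $U<0$ for these $r$, and $T$ is $CN$-Lipschitz on $[-r_0,r_0]$. On $\G^c\setminus\mathcal E$ it follows that $H(x_0)\le C+\max_jT(r_j)$, where $(r_j)$ is a net of mesh $1/N$ in $[-r_0,r_0]$.

Apply (\ref{CS}) with $f=e^{\tau(H(x_0)-NE_*)}1_{\G^c}$. For all $R$,
\[
\E_{s,R}\,e^{4\tau(H(x_0)-NE_*)}\le e^{CN\tau|R-R_s|+CN\tau^2}.
\]
So for small $\tau_0$, the range $|R-R_s|>\eps$ and the event $\mathcal E$ contribute $O(1)$ to the integral in (\ref{CS}). On the remaining part, (\ref{equator}) and Jensen's inequality give $\E_{s,R}[f^2;\mathcal E^c]\le CN$, provided that $2\tau_0\le s$. Since $\RS(s)=sE_*$, the lemma follows.
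\end{proof}

\begin{proof}[Proof of Theorem \ref{t:1rsb}]
(i) We have $\RS(y)-E_*y=\frac12\sigma^2(y-s)^2+O(|y-s|^3)$. So in a small disc $\mathcal D$ centered at $s$, the set
\[
\mathcal D_+=\{y\in\mathcal D:\ \re y>s,\ \re\RS(y)>E_*\re y\}
\]
is a curvilinear sector with opening $\pi/2$, and $\mathcal D\setminus\overline{\mathcal D_+}$ is connected.

Let $\psi$ be a limit as in Lemma \ref{l:sub}. By (\ref{B}) and Lemma \ref{l:frozen}, $\psi=\re\RS$ on $\mathcal D_+$. For the same reasons, $\psi\le E_*\re y$ on the part of $\mathcal D\setminus\overline{\mathcal D_+}$ where $\re y>s$. For $0\le s'\le s$, Jensen's inequality, Lemma \ref{l:slep}(a) and (\ref{onestep}) give
\begin{equation}\label{linear}
e^{s'\E X}\le M_N(s')\le M_N(s)^{s'/s}\le e^{Ns'E_*}.
\end{equation}
Thus $\psi\le E_*\re y$ throughout $\mathcal D\setminus\overline{\mathcal D_+}$, with equality at its real points. By the maximum principle, equality holds on the whole of this set. This identifies $\psi$ in $\mathcal D$. Across the two arcs its normal derivative jumps by $|\RS'-E_*|$, which proves (i).

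(ii) Give each critical point $x$ the mass $\pm e^{sH(x)}/A_N(s)$, with the sign of $\det(R-W)$, and place this mass at $(H(x)-NE_*)/\sqrt N$. Let $\pi_N$ be the expectation of this signed measure. Let $\pi_N^{\max}$ be the part that comes from global maxima. By (\ref{Lap}), the bound on $(\log A_N)''$ and Vitali's theorem,
\[
\int e^{tx}\,\pi_N(dx)=e^{-t\sqrt NE_*}\frac{A_N(s+t/\sqrt N)}{A_N(s)}\to e^{\sigma^2t^2/2},
\]
locally uniformly in $t\in\mathbb C$.

A critical point of negative sign is not a local maximum, and so it forces the event $\mathcal E$. By (\ref{CS}), the total expected mass of such points is exponentially small. Hence $\pi_N$ converges weakly to the centered Gaussian law of variance $\sigma^2$. Also $0\le\pi_N^{\max}\le\pi_N$, up to a measure of exponentially small mass. For each $\eps>0$,
\[
\pi_N^{\max}((-\infty,-\eps])\le Ce^{-s\eps\sqrt N},\qquad
|\pi_N-\pi_N^{\max}|([\eps,\infty))\le N^Ce^{-\tau_0\eps\sqrt N}.
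\]
The first bound holds because there are only $\kappa$ global maxima, and the second follows from Lemma \ref{l:frozen}. So $\pi_N^{\max}$ converges to the restriction of the Gaussian law to $(0,\infty)$.

By Lemma \ref{l:slep}(a) and (\ref{Lap}), each exponential moment of $\pi_N^{\max}$ is bounded in $N$. Its Laplace transform therefore converges to $e^{\sigma^2t^2/2}\Phi(\sigma t)$, locally uniformly in $\mathbb C$. Dividing the two transforms proves the limit. The statement about the zeros follows from Hurwitz's theorem.
\end{proof}

\subsection{Number of pinch points}

\begin{proof}[Proof of Theorem \ref{t:count}]
The hypotheses imply $\xi_2>\xi_1$. By Theorem \ref{t:main}, $y_c>0$ is the largest pinch point.

We use a result of Huang and Sellke \cite[Corollary 1.7 and Remark 1.8]{HS}. Let $\gamma_1=0$, and fix an integer $j$ and $\eps>0$. With probability tending to one there are $j$ points, with pairwise overlaps at most $\eps$ in absolute value, at each of which $H\ge N(E_*-\eps)$.

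The maximum of the average of $H$ over all $j$-tuples with such overlaps is at most $X$. Each of these averages has variance at most $N(\xi_0/j+\xi(\eps))$. For $s<0$, Gaussian concentration therefore gives
\[
\limsup\psi_N(s)\le s(E_*-\eps)+\tfrac12s^2\big(\xi_0/j+\xi(\eps)\big).
\]
Together with Jensen's inequality, this shows that $\psi_N(s)\to sE_*$ for $s\le0$.

If the model is 1RSB, the same limit holds for all $s\le y_c$ by (\ref{linear}), whose proof did not use nondegeneracy. By Lemma \ref{l:sub} and the maximum principle, every limit $\psi$ then equals $E_*\re y$ on the half-plane $\re y<y_c$. So there is no pinch point to the left of $y_c$. For a general model without a field, the same argument excludes negative pinch points.

Conversely, suppose that there is no pinch point in $[0,y_c)$. Then any limit $\psi$ is real analytic on $(-\infty,y_c)$, and so equals $sE_*$ there. It equals $\RS$ on $(y_c,\infty)$ and is continuous on $\R$. Hence $y_cE_*=\RS(y_c)=y_c\Q(\chi_{y_c})$. By the uniqueness of the minimizer, $\chi_*=\chi_{y_c}$, and the model is 1RSB.
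\end{proof}

\section{Summary}\label{s:sum}

For spherical spin glasses with a polynomial mixture at zero temperature, we have shown that replica symmetry breaking is a Yang--Lee transition in the replica number. Near the real axis above $y_c$, the moment agrees, up to the factor $\kappa$ and an exponentially small relative error, with an explicit function whose zeros are purely imaginary. When $y_c>0$, an extensive number of zeros reaches the axis at $y_c$, for every type of RSB. In particular, the zeros do detect the transition to full RSB, which settles the question raised in \cite{OK}.

The zeros also carry information about the type of RSB. Nondegenerate one-step models without a field reproduce the picture of the random energy model, including the scale $N^{-1/2}$ and the angle $\pi/4$. When the support of the Parisi measure accumulates at overlap one, there are no zeros on that scale around $y_c$. Without a field, any RSB beyond one step produces a second pinch point.

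Several questions remain open. Theorem \ref{t:frsb} does not determine the exponent of $d_N$ or the incident angle; the width of the window in (\ref{right}) suggests $d_N\asymp N^{-1/3}$. We have not determined all pinch points below $y_c$ for FRSB models. Finally, the exact expression of the moment relies on continuous spins and on zero temperature, so that positive temperatures and the Sherrington--Kirkpatrick model require a different method.

\end{document}
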